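# Combining Policies Without a Fallback: The Exact Memory Cost of Goal Reaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-CALF obtains a goal-reaching guarantee from a clock, a coin and one policy that is reliable at every state. We ask what is needed when policies are reliable only jointly, each on part of the state space. Suppose that at every state, all policies in some member of a known family $\mathcal H$ reach the goal with probability at least $1-\varepsilon$, where $0<\varepsilon<1$. We prove that the number of memory states needed to combine them is exactly the transversal number of $\mathcal H$. With that many states, a hysteresis rule reaches the goal almost surely. With one state fewer, the worst-case success probability is zero. This remains true for a combiner that has a clock, randomization, exact distributional critics, and an exact model up to any prescribed, growing lookahead horizon. At $\varepsilon=0$, no memory is needed.

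## I. INTRODUCTION

Reinforcement learning often produces several policies for one task, each competent in a different region. It is attractive to combine them at decision time by reading their critics. For discounted rewards this requires no memory: following the policy with the largest value is at least as good as following any single policy [1], and generalized policy improvement does the same with action values [2].

Multi-CALF [3] combines policies with convergence to a goal set as the requirement. It is motivated by complementary strengths, but its theorems assume that one policy reaches the goal from every state. A coin with summable acceptance probabilities eventually hands control to that policy. Related wrappers and supervisors also rely on a designated fallback or recovery controller [4]–[6]. We ask whether a clock and a coin still suffice when the guarantees themselves are complementary, and if not, how much a combiner must remember.

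Deterministic controllers with overlapping basins can be composed by a memoryless priority rule [7]. Hysteresis, which remembers the running controller, is the classical way to stop switching in supervisory control [8], [9]. It has also long been known that a strategy can preserve its value while postponing success forever [10]. These results do not say whether the memory used by hysteresis is necessary.

The closest results on memory concern strategy complexity. In a fully known countable MDP, optimal strategies for convergence objectives, where they exist, need only a clock. Under finite branching they need no memory at all [11]. Memory lower bounds are known for games against an opponent [12] and for MDPs with a hidden environment [13]. In our setting there is no opponent, the state is observed, and every policy has been evaluated exactly.

The contributions are:

- A hysteresis rule that reaches the goal almost surely, even with inexact critics of unknown scales (Theorem 1). The rule is that of [8], [9], analyzed here by a martingale argument.
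- A matching lower bound for every coverage pattern (Theorem 2), which is the main result.
- A converse to the Multi-CALF guarantee: a clock and a coin suffice exactly when the pattern names a policy that is reliable everywhere (Corollary 1).

## II. PROBLEM STATEMENT

### A. Markov Decision Process

The state space $\mathbb S$ is a finite-dimensional normed space, the action space is compact, and transitions are given by a Borel kernel. We are given stationary policies $\pi_1,\dots,\pi_N$ and write $[N]=\{1,\dots,N\}$.

### B. Goal Set and Goal Reaching Property

The goal set $\mathbb G$ is a compact neighborhood of the origin, and $d_{\mathbb G}$ is the distance to it. Put

$$\mathsf{Goal}=\{d_{\mathbb G}(S_t)\to0\},\qquad h_i(s)=\mathbb P_s^{\pi_i}[\mathsf{Goal}].$$

The $\varepsilon$-improbable goal reaching property of [3] says that $h_i\ge1-\varepsilon$ everywhere. We extend it to families of policies.

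**Definition 1 (Coverage).** A *pattern* is a nonempty family $\mathcal H$ of nonempty subsets of $[N]$. The policies have *$(\mathcal H,\varepsilon)$-coverage* if for every $s$ there is $H\in\mathcal H$ such that $h_i(s)\ge1-\varepsilon$ for all $i\in H$.

Coverage is *uniform* if, for one function $\beta\in\mathcal{KL}$, the same statement holds with $h_i(s)$ replaced by

$$\mathbb P^{\pi_i}_s\big[d_{\mathbb G}(S_t)\le\beta(d_{\mathbb G}(s),t)\text{ for all }t\big].$$

A *transversal* is a subset of $[N]$ that meets every member of $\mathcal H$. The least size of a transversal is denoted by $\tau(\mathcal H)$.

### C. Critics and Combiners

To make the lower bound strong, we give the combiner much more information than a critic normally supplies.

**Definition 2 (Forecast).** For a word $w\in[N]^L$ and $i\in[N]$, start at $s$, apply $\pi_{w_1},\dots,\pi_{w_L}$ for one step each, and then follow $\pi_i$ forever. The *depth-$L$ forecast* $\Phi_L(s)$ lists, for all $w$ and $i$, the joint law of

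$$S_0,\dots,S_L,\ d_{\mathbb G}(S_{L+1}),\ d_{\mathbb G}(S_{L+2}),\dots$$

The forecast determines the state, every $h_i(s)$, and the transition model of the policies to depth $L$. It also determines their values and return distributions for every discount factor and every reward that depends on the distance to the goal.

**Definition 3 (Combiner).** A *combiner* consists of horizons $L_t\in\mathbb Z_{\ge0}$, finite nonempty memory sets $\mathbb M_t$, an initial distribution on $\mathbb M_0$, and Borel kernels $q_t$ defined on all lists of laws of the above form. At time $t$ it draws

$$(I_t,m_{t+1})\sim q_t\big(\,\cdot\mid m_t,\Phi_{L_t}(S_t)\big)$$

and applies $\pi_{I_t}$. Its *memory size* is $\liminf_{t\to\infty}|\mathbb M_t|$. It may depend on $\mathbb S,\mathbb G,\mathcal H$ and $\varepsilon$, but it learns about the dynamics only through forecasts.

The clock and fresh random numbers are free. Everything retained from the past, including the previous choice, counts as memory. The limit inferior is generous to the combiner. For example, a scheme that holds one policy through each scheduled epoch and chooses afresh between epochs has memory size one.

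*Connection to Multi-CALF.* The hypothesis of [3] is the pattern $\mathcal H=\{\{a\}\}$, where $a$ indexes the alternative policy. Multi-CALF also stores two reference values, but its goal-reaching proof makes no use of them. The mechanism behind that proof is a combiner of memory size one.

## III. PROPOSED APPROACH

### A. Overview and Key Insight

Consider the memoryless rule "use $\pi_1$ when $h_1>1/2$, and otherwise use $\pi_2$." Along a trajectory, $h_1$ can cross $1/2$ infinitely often with summable oscillations. If every switch destroys the progress made so far, neither policy ever finishes.

One remedy is to discard all policies outside a smallest transversal and remember which of the remaining ones is running. We show that no combiner does better. Any combiner with less memory has a vector of success probabilities near which it can be made to abandon every useful policy.

### B. Action Selection Mechanism

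**Algorithm 1 (Relative hysteresis)**

*Require:* a pool $P\subseteq[N]$, critics $\hat v_i$ for $i\in P$, and $\nu>0$.

For $t=0,1,2,\dots$:

1. Let $j$ be the least maximizer of $\hat v_j(S_t)$ over $P$.
2. If $t=0$ or $\hat v_j(S_t)>(1+\nu)\hat v_{I_{t-1}}(S_t)$, set $I_t=j$. Otherwise set $I_t=I_{t-1}$.
3. Apply $\pi_{I_t}$.

With $\hat v_i=h_i$, this is a combiner with $L_t=0$ and memory size $|P|$.

### C. Theoretical Analysis

**Theorem 1 (Sufficient memory).** *The following claims hold from every initial state.*

**(C₁)** *Assume $(\mathcal H,\varepsilon)$-coverage with $\varepsilon<1$, and let $P$ be a transversal. Suppose that $|\hat v_i-c_ih_i|\le\zeta$ for some scales $c_i>0$, and that*

$$b:=(1-\varepsilon)\min_ic_i-\zeta>(1+\nu)\,\zeta\max\{1,2/\nu\}.$$

*Then Algorithm 1 reaches the goal almost surely. Its expected number of switches is at most $\max_ic_i/g_*$, where $g_*=\nu b/(1+\nu)-2\zeta$.*

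**(C₂)** *With $P=[N]$, $\hat v_i=h_i$ and no coverage assumption, Algorithm 1 satisfies $\mathbb P[\mathsf{Goal}]\ge\max_ih_i(S_0)$.*

**(C₃)** *Under $(\mathcal H,0)$-coverage, the memoryless rule $I_t=\min\{i:h_i(S_t)=1\}$ reaches the goal almost surely.*

*Proof.* For any selection rule, almost surely,

$$I_t=i\text{ for all large }t\quad\Longrightarrow\quad h_i(S_t)\to\mathbf 1_{\mathsf{Goal}}.\tag{1}$$

Indeed, fix $T$ and $i$, and couple the rule with its modification that follows $\pi_i$ from time $T$ on. For the modification and $t\ge T$, the value $h_i(S_t)$ is the conditional probability of $\mathsf{Goal}$ given the past. It tends to $\mathbf 1_{\mathsf{Goal}}$ by Lévy's zero–one law. The two trajectories agree on the event $\{I_t=i\text{ for all }t\ge T\}$, and there are countably many pairs $(T,i)$. This proves (1).

For Algorithm 1, put

$$X_t=c_{I_t}h_{I_t}(S_t),\qquad g_t=X_t-c_{I_{t-1}}h_{I_{t-1}}(S_t).$$

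Since $h_i$ is harmonic for $\pi_i$, the process $X_t-\sum_{k=1}^tg_k$ is a martingale. Also, $g_t=0$ unless a switch occurs at time $t$.

For (C₁), coverage gives $\max_{j\in P}\hat v_j\ge b$ everywhere. Every switch therefore has $g_t\ge g_*>0$. Since $0\le X_t\le\max_ic_i$, the bound on the expected number of switches follows, and $I_t$ is eventually constant. The rule also maintains $X_t\ge b/(1+\nu)-\zeta>0$, so the limit in (1) equals one.

For (C₂), take $c_i=1$. Then $g_t\ge0$, so $X_t$ is a bounded submartingale with a limit $X_\infty$, and $\sum_tg_t<\infty$ almost surely. At a switch, $g_t\ge\nu X_t/(1+\nu)$. Thus $X_\infty=0$ if there are infinitely many switches, and otherwise $X_\infty=\mathbf 1_{\mathsf{Goal}}$ by (1). Hence $\mathbb P[\mathsf{Goal}]\ge\mathbb E X_\infty\ge X_0$.

For (C₃), the equality $h_i=1$ persists almost surely under $\pi_i$. Thus $I_t$ is nonincreasing, and (1) applies. ∎

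The lower bound needs three lemmas. The first is a covering theorem of Knaster–Kuratowski–Mazurkiewicz type, proved by the characteristic class method of Karasev [14] and Crabb [15]. Covering arguments play a related role in lower bounds for replicable learning [16].

**Lemma 1.** *Let $1\le r<N$, $\alpha>0$, and*

$$Y=\{y\in[0,\alpha]^N:\ y_i<\alpha\text{ for at most }r\text{ indices }i\}.$$

*Let $U_i\subseteq\{y\in Y:y_i>0\}$, $i\in[N]$, be open in $Y$. If no point lies in more than $r$ of these sets, then they do not cover $Y$.*

*Proof.* Suppose they cover $Y$. Put $\varphi_i(y)=\operatorname{dist}(y,Y\setminus U_i)$, and for $I\subset[N]$ with $1\le|I|\le r$ put

$$\psi_I=\max\Big\{0,\ \min_{i\in I}\varphi_i-\max_{i\notin I}\varphi_i\Big\}.$$

At any point $y$, at most one set $I$ of each size has $\psi_I(y)>0$. The set $I(y)=\{i:y\in U_i\}$ is one of them.

Consider the Grassmannian of $r$-dimensional subspaces $V\subset\mathbb R^N$. It is a closed manifold of dimension $r(N-r)$. Let $Q$ be the vector bundle over it with fiber $V^\perp$, and let $\sigma_i(V)$ be the orthogonal projection of the basis vector $e_i$ onto $V^\perp$. Define

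$$y_i(V)=\alpha\min\{1,(r+1)\|\sigma_i(V)\|^2\}.$$

The numbers $1-\|\sigma_i(V)\|^2$ are nonnegative and sum to $r$. At most $r$ of them exceed $r/(r+1)$, so $y(V)\in Y$.

Now define a continuous section $(\xi_1,\dots,\xi_r)$ of $Q^{\oplus r}$ by

$$\xi_j(V)=\sum_{|I|=j}\psi_I(y(V))\,\sigma_{\min I}(V).$$

It vanishes nowhere. Indeed, for $I=I(y(V))$ the component $\xi_{|I|}(V)$ is a positive multiple of $\sigma_{\min I}(V)$, which is nonzero because $y_{\min I}(V)>0$. By uniform approximation, there is also a smooth section with no zeros.

On the other hand, the section $(\sigma_1,\dots,\sigma_r)$ vanishes only at $\operatorname{span}(e_1,\dots,e_r)$. Nearby subspaces are graphs of linear maps $\Gamma:\mathbb R^r\to\mathbb R^{N-r}$, and in this chart $\sigma_j=(0,-\Gamma e_j)+O(\|\Gamma\|^2)$. The single zero is therefore transverse.

For a bundle whose rank equals the dimension of its closed base manifold, all smooth sections transverse to the zero section have the same number of zeros modulo two [17, Ch. 5]. The bundle $Q^{\oplus r}$ has rank $r(N-r)$, so this is a contradiction. ∎

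The next lemma is a form of Blackwell's principle that a finite nonhomogeneous chain has no more limiting behaviors than states [18]. For matrices, $\|\cdot\|$ denotes the largest absolute row sum.

**Lemma 2.** *Let $B_{t,i}$ be nonnegative $\mathbb M_t\times\mathbb M_{t+1}$ matrices such that $\sum_iB_{t,i}$ is stochastic, and suppose $\liminf_t|\mathbb M_t|\le r$. Call $i$ persistent if, for some $T$, the norm $\|B_{T,i}\cdots B_{T+n,i}\|$ does not tend to zero as $n\to\infty$. Then at most $r$ indices are persistent.*

*Proof.* Let $i$ be persistent, as witnessed by $T$. The vectors $B_{t,i}\cdots B_{t+n,i}\mathbf 1$ decrease in $n$ to a limit $p_t$, and $p_T\ne0$. For $t>T$,

$$p_T=B_{T,i}\cdots B_{t-1,i}\,p_t\le\|p_t\|_\infty\,B_{T,i}\cdots B_{t-1,i}\mathbf 1.$$

The last vector tends to $p_T$. Looking at a positive entry of $p_T$ gives $\|p_t\|_\infty\to1$. Since $p_t\le B_{t,i}\mathbf 1$, for all large $t$ some row of $B_{t,i}$ has sum greater than $1/2$. Different indices $i$ need different rows, and for infinitely many $t$ there are at most $r$ rows. ∎

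**Lemma 3.** *For each $n\ge1$, let $f_n$ be a bounded map from increasing $K_n$-tuples of positive integers to a Euclidean space. There is an infinite set $\Lambda$ such that each $f_n(E)$ converges as $\min E\to\infty$ through tuples with entries in $\Lambda$.*

*Proof.* Ramsey's theorem [19] states that a finite coloring of the $K$-subsets of an infinite set is constant on the $K$-subsets of some infinite subset. Applying it repeatedly gives nested infinite sets $\Lambda_k$ on whose tuples $f_1,\dots,f_k$ have oscillation below $1/k$. Let $\Lambda$ consist of an increasing sequence whose $k$th term lies in $\Lambda_k$. ∎

**Theorem 2 (Necessary memory).** *Let $\varepsilon,\delta\in(0,1)$, let $\mathbb S=\mathbb R^2$, and let $\mathbb G$ be the closed unit disc. For every combiner of memory size less than $\tau(\mathcal H)$, there is an MDP with action set $[N]$, policies $\pi_i\equiv i$ and an initial state $s_0$ such that:*

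**(C₁)** *Every transition satisfies $\|S_{t+1}\|\le\|S_t\|+1$.*

**(C₂)** *The policies have uniform $(\mathcal H,\varepsilon)$-coverage with $\beta(d,t)=\kappa(d)e^{-t}$ for some $\kappa\in\mathcal K_\infty$.*

**(C₃)** *Under the combiner, with probability at least $1-\delta$, we have $d_{\mathbb G}(S_t)=t+1$ for all $t$.*

*Proof.* Put $r=\tau(\mathcal H)-1$, so that $1\le r<N$. By the definition of $\tau$,

$$\text{every set of at most }r\text{ indices is disjoint from some }H\in\mathcal H.\tag{2}$$

Fix a rational $\alpha\in[1-\varepsilon,1)$. Let $Y$ be as in Lemma 1, and let $Y_0$ be its dense subset of rational points.

The proof has five steps. The first two study the combiner alone, the third builds the MDP, and the last two verify the claims.

*Step (i): A limiting combiner.* A *label* is a triple $(t,x,D)$, where $t\in\mathbb Z_{\ge0}$ is a time stamp, $x\in(\mathbb Q\cap[0,1])^N$ and $D\in\mathbb Z_{>0}^N$. Identify the labels, once and for all, with distinct points of the plane, placing those with stamp $t$ on the circle of radius $t+2$. The intended meaning of a label is:

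> **(P)** With probability $x_i$, policy $\pi_i$ enters the origin exactly at stamp $D_i$ and stays there. Until then, or forever if it does not, the distance to the goal grows by one at each step.

Fix $t$ and $z\in Y_0$, and write $L=L_t$. Let

$$E=(E_{1,0},\dots,E_{1,L},\ E_{2,0},\dots,E_{2,L},\ \dots,\ E_{N,L})$$

be an increasing tuple of integers greater than $t+L$. Define a formal forecast $\Psi(t,z,E)$ as follows. After $\ell\le L$ letters of a word $w$, the state is the label $(t+\ell,z,D)$ with $D_j=E_{j,\ell_j}$. Here $\ell_j$ is the last position up to $\ell$ at which $w$ differs from $j$, or $0$ if there is none. After the word, the distance evolves as in (P).

Define matrices by

$$B_{t,i}(z,E)_{m,m'}=q_t\big(i,m'\mid m,\Psi(t,z,E)\big),$$

and set them to zero for tuples with $\min E\le t+L$. There are countably many triples $(t,i,z)$. Lemma 3 gives one infinite set $\Lambda$ along which all these matrices have limits $B_{t,i}(z)$. The sum $\sum_iB_{t,i}(z)$ is stochastic. Let $A(z)$ be the set of persistent indices for these limits. By Lemma 2,

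$$|A(z)|\le r\qquad\text{for all }z\in Y_0.\tag{3}$$

*Step (ii): Forcing interruptions.* Let $U_i$ consist of the points $y\in Y$ such that $y_i>0$ and $i\in A(z)$ for all $z\in Y_0$ in some neighborhood of $y$. These sets are open. By (3) and the density of $Y_0$, no point lies in $r+1$ of them. Lemma 1 gives a point $y^*\in Y$ outside all of them. Put

$$J=\{i:y_i^*>0\},\qquad\theta=\min\Big\{1-\alpha,\ \tfrac12\min_{i\in J}y_i^*\Big\}.$$

The set $J$ is nonempty because $r<N$. Choose $\eta\in(0,\theta)$ with $(2/\theta+N+1)\eta\le\delta$.

Let $i_1,i_2,\dots$ list every element of $J$ infinitely often. Since $y^*\notin U_{i_k}$, there are points $z^k\in Y_0$ with

$$i_k\notin A(z^k),\qquad\|z^k-y^*\|_\infty\le\eta2^{-k}.\tag{4}$$

Set $T_1=0$. Given $T_k$, use $i_k\notin A(z^k)$ to choose a finite interval of times $W_k$, starting at $T_k$, such that

$$\Big\|\prod_{t\in W_k}B_{t,i_k}(z^k)\Big\|<\eta2^{-k}.\tag{5}$$

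Products are taken in increasing order of time. Then put

$$T_{k+1}=1+\max_{t\in W_k}(t+L_t),\qquad y_t=z^k\quad\text{for }T_k\le t<T_{k+1}.$$

We call $[T_k,T_{k+1})$ block $k$. From (4),

$$\sum_t\|y_{t+1}-y_t\|_\infty\le2\eta,\qquad\theta\le y_{t,i}\le1-\theta\quad(i\in J).\tag{6}$$

For $i\in J$ and $u\ge0$, let $k(i,u)$ be the least $k\ge u+2$ with $i_k=i$. Since $T_k\ge k-1$, we have $T_{k(i,u)}>u$.

Choose a strictly increasing function $F:\mathbb Z_{\ge0}\to\Lambda$ with the following two properties, for all $u\ge0$, $i\in J$ and $k=k(i,u)$:

- **(F1)** $F(u)>T_{k+1}$.
- **(F2)** $\big\|\prod_{t\in W_k}B_{t,i}(z^k,E^t)\big\|<\eta2^{-k}$ whenever the $E^t$ are increasing tuples from $\Lambda$ with all entries at least $F(u)$.

For each $u$ there are finitely many requirements. By (5) and convergence along $\Lambda$, all sufficiently large values of $F(u)$ meet them. Property (F1) implies that $F(u)>u$ and that $F(u)$ lies beyond the end of the block containing $u$. Write $F^j$ for the $j$th iterate of $F$.

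*Step (iii): The MDP.* Let $s_0=(0,y_0,(F^j(0))_{j\in[N]})$. Action $i$ at the label $(t,x,D)$ leads either to the origin or to a label $(t+1,x',D')$, according to the following rules.

1. Set $D'_i=D_i$, and $D'_j=F^j(t+1)$ for $j\ne i$.
2. If $D_i=t+1$, go to the origin with probability $x_i$, and otherwise set $x'_i=0$. We call this step the *deadline*.
3. If $D_i\ne t+1$, $i\in J$ and $x_i=y_{t,i}$, set $x'_i=y_{t+1,i}$ unless a *jump* occurs:
   - if $y_{t+1,i}>x_i$, jump to $x'_i=0$ with probability $1-x_i/y_{t+1,i}$;
   - if $y_{t+1,i}<x_i$, jump to $x'_i=1$ with probability $(x_i-y_{t+1,i})/(1-y_{t+1,i})$.
4. If neither rule 2 nor rule 3 applies, set $x'_i=x_i$.
5. For $j\ne i$, set $x'_j=y_{t+1,j}$, with one exception: if $i\in J$ and $x'_i=0$, set all these coordinates to $1$.

These rules apply at the labels reachable from $s_0$. Every other point of the plane, including the origin, moves to the origin under every action. Claim (C₁) is immediate.

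*Step (iv): Coverage.* By induction, $x_j>0$ implies $D_j>t$ at every reachable label. Rules 3 and 4 preserve the mean of $x_i$ under action $i$, and the value zero is absorbing under that action. Hence (P) holds at every reachable label.

We next show that at most $r$ coordinates of $x$ are below $\alpha$. This holds at $s_0$. It also holds after the exception in rule 5, because $r\ge1$. In all other cases, $x$ agrees with $y_t\in Y$ except possibly at the last action $i$. If $i\in J$, then $x_i\in\{y_{t,i},1\}$. If $i\notin J$, then $y_{t,i}\le\eta<\alpha$ already. In neither case is a new coordinate below $\alpha$. By (2), there is $H\in\mathcal H$ with $x_i\ge\alpha\ge1-\varepsilon$ for all $i\in H$.

At stamp $t$, all entries of $D$ are at most $F^N(t)$. A successful trajectory of $\pi_i$ from there reaches the origin within $F^N(t)$ steps, and its distance to the goal never exceeds $F^N(t)$. Choose $\kappa\in\mathcal K_\infty$ with

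$$\kappa(d)\ge d,\qquad\kappa(t+1)\ge F^N(t)\exp\big(F^N(t)\big).$$

The first inequality handles the points that move directly to the origin, and the second handles the reachable labels. This proves (C₂).

*Step (v): Failure of the combiner.* A *run* is a maximal interval of consecutive times with the same action. A run of $i$ that begins at time $u$ has $D_i=F^i(u)$. We call each of the following events an *accident*:

- (a) a jump occurs in rule 3;
- (b) a run of some $i\in J$, begun at time $u$, includes all of $W_{k(i,u)}$;
- (c) the origin is entered under an action $i\notin J$.

By (F1), a run of $i\in J$ causes accident (b) before it reaches its deadline. Therefore, before the first accident, $x_i=y_{t,i}$ for all $i\in J$ and the exception in rule 5 does not occur. If there is no accident, the origin is never entered and $d_{\mathbb G}(S_t)=t+1$ for all $t$. It remains to bound the probability of each type of first accident.

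For type (a), the conditional probability of a jump at time $t$ is at most $\|y_{t+1}-y_t\|_\infty/\theta$. By (6), the total is at most $2\eta/\theta$.

For type (b), fix $i\in J$ and $u$, and let $k=k(i,u)$. Condition on a history up to time $T_k$ with no accident, in which a run of $i$ began at $u$ and includes time $T_k-1$. As long as this run continues, the state at time $t\in W_k$ is $(t,z^k,D)$, where

$$D_i=F^i(u),\qquad D_j=F^j(t)\quad(j\ne i).$$

Define $E^t$ by $E^t_{j,0}=D_j$ and $E^t_{j,\ell}=F^j(t+\ell)$ for $1\le\ell\le L_t$. Its entries lie in $\Lambda$ and are at least $F(u)$. By (F1), $t+L_t<F(u)$, and so

$$E^t_{j,L_t}\le F^j(t+L_t)<F^{j+1}(u)\le E^t_{j+1,0}.$$

Thus $E^t$ is increasing.

Whichever actions are used in the next $L_t$ steps, no deadline occurs and the sequence $y$ stays equal to $z^k$. Hence $x$ stays equal to $z^k$ as well. Together with rule 1 and (P), this shows that the true forecast is

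$$\Phi_{L_t}(S_t)=\Psi(t,z^k,E^t).$$

The conditional probability of choosing $i$ throughout $W_k$ is therefore a row sum of the product in (F2). It is less than $\eta2^{-k}\le\eta2^{-u-2}$. Summing over $i$ and $u$ gives at most $N\eta$.

For type (c), consider a run of $i\notin J$ that begins at a time $u$ in block $k$, before any accident. Up to its deadline it has $x_i=y_{u,i}\le\eta2^{-k}$, and it can enter the origin only at that deadline. At most one run beginning in block $k$ reaches its deadline, because such a run occupies the rest of the block. The total probability is at most $\sum_{k\ge1}\eta2^{-k}=\eta$.

An accident thus has probability at most $(2/\theta+N+1)\eta\le\delta$, which proves (C₃). ∎

**Corollary 1.** *Let $0<\varepsilon<1$. Over systems with $(\mathcal H,\varepsilon)$-coverage, the best goal-reaching probability that a combiner of memory size at most $M$ can guarantee is one if $M\ge\tau(\mathcal H)$, and zero otherwise. In particular:*

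1. *A clock and a coin suffice if and only if some policy belongs to every member of $\mathcal H$.*
2. *If all that is known is that at least $k$ of the $N$ policies are reliable at each state, exactly $N-k+1$ memory states are needed.*

*Moreover, without any coverage assumption and for every $\lambda\in(0,1]$, exactly $N$ memory states are needed to guarantee $\mathbb P[\mathsf{Goal}]\ge\lambda\max_ih_i(S_0)$.*

*Proof.* The first assertion combines Theorem 1 (C₁) with Theorem 2. For item 1, $\tau(\mathcal H)=1$ exactly when the members of $\mathcal H$ have a common element. For item 2, the family of all $k$-subsets has transversal number $N-k+1$. In the last assertion, sufficiency is Theorem 1 (C₂). For necessity, apply Theorem 2 to the family of singletons with $\varepsilon=1/2$ and $\delta<\lambda/2$. ∎

## IV. EXAMPLES AND SCOPE

### A. Examples

The table lists the exact memory size for several kinds of prior knowledge.

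| Known at every state | $\varepsilon=0$ | $0<\varepsilon<1$ |
|---|---|---|
| A designated policy is reliable, as in [3] | 1 | 1 |
| One of two policies is reliable | 1 | 2 |
| Two of three policies are reliable | 1 | 2 |
| All policies in one of $n$ disjoint teams are reliable | 1 | $n$ |
| One of $N$ policies is reliable | 1 | $N$ |

In the MDP of Theorem 2 the policies exhaust the actions. The lower bound therefore also applies to generalized policy improvement, and to receding-horizon planning with scheduled horizons and exact terminal critics of the given policies, whenever rewards depend only on the distance to the goal.

### B. Scope of the Results

*Knowledge of the model.* The reachable part of the constructed MDP is countable and finitely branching. By Theorem 1 and the result of [11] quoted in the introduction, some deterministic stationary policy reaches the goal almost surely in it. The memory is thus the cost of using critics and finite lookahead in place of the whole model.

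*Unbounded waiting times.* The gain $\kappa$ depends on the combiner, and the deadlines are unbounded. Some such feature is necessary. Suppose that $\mathbb G$ is absorbing and that, for a fixed $T$, every state has a policy that enters $\mathbb G$ within $T$ steps with probability at least $1-\varepsilon$. Let $\sigma$ be the entry time and $\gamma\in(0,1)$. Greedy switching on the discounted values $\mathbb E^{\pi_i}_s\gamma^\sigma$ then has value at least $(1-\varepsilon)\gamma^T$ at every state. This rule is stationary, so it reaches the goal almost surely by (1).

*Transition densities.* The formulation in [3] uses densities, and Theorem 2 extends to it. Replace each label by its own sector of the annulus $t+2\le\|s\|<t+3$, replace the origin by $\mathbb G$, and draw states uniformly from these sets, including the initial state. The law of the radius does not depend on the sector. In Step (i), average each matrix over the sector of the current label. The rest of the proof is unchanged, apart from the constants in (C₁) and $\kappa$, and the conclusion becomes $d_{\mathbb G}(S_t)\ge t+1$.

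## V. CONCLUSION

We have determined the memory needed to turn complementary goal-reaching guarantees into a global one. For every coverage pattern and every $0<\varepsilon<1$, it equals the transversal number. Hysteresis on a smallest transversal attains probability one, and no combiner with less memory guarantees any positive probability. The fallback assumption of Multi-CALF is exactly the case in which a clock and a coin are enough.

The lower bound chooses the certificate $\beta$ after the combiner. We have not determined the memory requirement on an unbounded state space when $\beta$ is given to the combiner in advance.
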